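# Pauli measurements are optimal for tomography after a bounded number of quantum queries

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning an $N$-qubit state to trace distance $\varepsilon$ takes $\Theta(4^N/\varepsilon^2)$ copies with entangled measurements. With Pauli measurements it takes $10^N/\varepsilon^2$ copies, up to a factor $\sqrt N$. We ask how much coherent processing is needed to close this gap. The copies are stored in a quantum memory. Besides Pauli measurements, we allow $Q$ *queries*, each of which accesses one copy at an address that may be in superposition.

The number of queries needed stays bounded as $\varepsilon\to0$. For every $\varepsilon$, Pauli measurements reach $O(4^N/\varepsilon^2)$ copies after $O(N\gamma^N)$ queries, where $\gamma=7+\frac32\sqrt3\approx9.598$. The base $\gamma$ is optimal when $\varepsilon\le0.4^N$. For all $\varepsilon$ below an absolute constant, we determine the whole tradeoff between copies and queries, up to $\mathrm{poly}(N)$ factors in both.

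If the eigenvalues of the state are bounded below, a bounded number of queries even recovers the quantum copies from their Pauli outcomes. As a consequence, $N$ parties with local quantum memories and free classical communication can teleport $n$ copies of such a shared unknown state to one party using $O(\log n)$ Bell pairs. Here $N$, the eigenvalue bound and the error are fixed.

## 1 Introduction

In *quantum state tomography* we receive $n$ copies of an unknown $N$-qubit state $\rho$, of dimension $d=2^N$. We must output $\hat\rho$ such that $\|\hat\rho-\rho\|_1\le\varepsilon$ with probability at least $0.99$.

The number of copies depends on the available measurements. It is $\Theta(4^N/\varepsilon^2)$ for entangled measurements [HHJ+17, OW16] and $\Theta(8^N/\varepsilon^2)$ for single-copy measurements [KRT17, CHL+23]. Acharya, Dharmavarapu, Liu and Yu [ADLY25a] showed that Pauli measurements are exponentially worse than both. Their upper bound of $O(10^N/\varepsilon^2)$ is tight up to a factor $\sqrt N$, even among adaptive single-qubit measurements [ADLY25b].

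Measuring a copy in a Pauli basis is cheap, while moving it into a quantum processor is expensive. Known optimal algorithms move every copy. If the qubits sit in different laboratories, this consumes a number of Bell pairs proportional to $1/\varepsilon^2$.

> How much of this coherent processing can be replaced by Pauli measurements?

To make the question precise, we keep the copies in a memory and give the learner two ways to reach them. It may measure memory qubits freely. It may also make $Q$ quantum queries, each of which swaps one memory cell with a register of its own quantum computer. As usual in query complexity, the address may be in superposition. Pauli tomography has $Q=0$, and $Q=n$ permits every entangled measurement.

### 1.1 Results

Our first result is that the number of queries need not grow with the number of copies. Let
$$\kappa=1+3\sqrt3,\qquad \gamma=\kappa^2/4=9.598\ldots$$

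**Theorem 1.1.**

(a) For every $N$ and $\varepsilon\in(0,1)$, tomography is possible with $O(4^N/\varepsilon^2)$ copies, $O(N\gamma^N)$ queries, and Pauli measurements.

(b) Fix $K\ge1$. For large $N$ and $\varepsilon\le0.4^N$, every learner that uses at most $K4^N/\varepsilon^2$ copies makes $\Omega(\gamma^N/(KN^5))$ queries. This holds even with adaptive single-qubit measurements interleaved with the queries.

This is one point on a tradeoff that we determine in full. Let $\ell_w=\binom Nw3^w$ be the number of Pauli observables of weight $w$, and define
$$\Gamma(Q,\varepsilon)=4^N+\max\left\{\frac{3^w\ell_w^2}{\ell_w+Q}\ :\ 1\le w\le N,\ \ \ell_w\ge\varepsilon Q\right\}.$$
An empty maximum is $0$.

**Theorem 1.2.** There is a constant $c>0$ such that the following hold for all $N$, $Q\ge1$ and $0<\varepsilon\le c$.

(a) Tomography is possible with $O(N\,\Gamma(Q,\varepsilon)/\varepsilon^2)$ copies, $O(N^2Q)$ queries, and Pauli measurements.

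(b) With at most $cQ/N$ queries and adaptive single-qubit measurements, it requires $\Omega(\Gamma(Q,\varepsilon)/(N^2\varepsilon^2))$ copies.

The main regimes for large $N$ are as follows, up to $\mathrm{poly}(N)$ factors.

| Queries | Copies |
|---|---|
| $Q\le3.7^N$ | $10^N/\varepsilon^2$ |
| $4^N\le Q\le\min\{\gamma^N,\,3.9^N/\varepsilon\}$ | $\kappa^{2N}/(Q\varepsilon^2)$ |
| $Q\ge\min\{\gamma^N,\,4^N/\varepsilon\}$ | $4^N/\varepsilon^2$ |

In the middle regime the two resources multiply: the accuracy is governed by the product $nQ$.

The method is not limited to tomography. The learner can end up holding the quantum copies themselves.

**Theorem 1.3.** Let $\delta\in(0,1/2)$. Given $n$ copies of an unknown $\rho$ and Pauli measurements, a learner can prepare the following in its workspace, within error $\delta$.

(a) For any $p\in(0,1)$ and every $\rho$, the state $((1-p)\rho+pI/d)^{\otimes n}$, using
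$$O\big(\delta^{-2}\min\{24^N/p,\ 2^N\sqrt{n/p}\}\big)\ \text{queries}.$$

(b) Under the promise $\rho\succeq\mu I/d$ with $\mu>0$, the state $\rho^{\otimes n}$, using $O(240^N\mu^{-2}\delta^{-4})$ queries.

Thus, on the states in (b), every entangled measurement can be simulated with a number of queries independent of $n$. This has a consequence in the standard model of local operations and classical communication (LOCC).

**Corollary 1.4.** Suppose each of $N$ parties holds one qubit of every copy, and the parties can perform arbitrary LOCC.

(a) They can do tomography of every state with $O(4^N/\varepsilon^2)$ copies and $O(N^2\gamma^N(N+\log\frac1\varepsilon))$ Bell pairs.

(b) If $\rho\succeq\mu I/d$, they can transfer $\rho^{\otimes n}$ to one party within error $\delta$ using $\mathrm{poly}(d,1/\mu,1/\delta)\cdot\log(n+1)$ Bell pairs.

For fixed $N,\mu,\delta$, this is exponentially less entanglement than teleporting the copies.

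### 1.2 Related works

**Quantum state tomography.** Measuring $t$ copies at a time saves at most a factor $\sqrt t$ over single-copy tomography [CLL24, KLMR26, NZ26]. That model limits the size of each entangled measurement, but every copy still enters one. Given a unitary that prepares a purification of $\rho$, and its inverse, $\tilde O(d^2/\varepsilon)$ calls suffice [vACGN23]. We assume only copies.

**Distributed inference and compression.** Matsumoto [Mat07] showed that copies of an unknown entangled *pure* bipartite state can be transferred by LOCC, using their own entanglement. Corollary 1.4 also covers separable mixed states. For two parties of equal dimension, [TMGL26] give LOCC tomography with $O(d^3/\varepsilon^2)$ copies.

The state $\rho^{\otimes n}$ can be compressed to $O(\log n)$ qubits [YBCH18], but the encoder must act jointly on all the parties' systems. Communication constraints between nodes that hold whole copies are studied in [DSW26].

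**Query algorithms.** Combinations of classical and quantum queries to classical data are studied in, for example, [HLS24]. Our use of low-weight superpositions follows van Dam's oracle interrogation [vD98] and the simulation of fractional queries in [CGM+09].

## 2 Our techniques

### 2.1 Upper bound ideas through a simple example

Suppose the memory holds signs $z_1,\dots,z_n$, and we may read only a random half of them. This estimates $\sum_iz_i$ with error of order $\sqrt n$. We would like to reduce the error by a large constant factor.

It is enough to imprint the phase $e^{iq\sum_iz_i}$ on a pointer whose position $q$ is spread over a range $O(1/\sqrt n)$. The momentum of the pointer then reveals the sum.

Let $b_i\in\{0,1\}$ indicate whether cell $i$ will be read. After reading, we can apply the phase $e^{2iq\sum_ib_iz_i}$ for free. The missing factor for cell $i$ is $e^{iq(1-2b_i)z_i}$. If $b_i$ is stored in a qubit in the state $|+\rangle$, this factor turns the qubit into
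$$\cos q\,|+\rangle+iz_i\sin q\,|-\rangle .$$
Only cells whose qubit is $|-\rangle$ must be queried, and there are about $nq^2=O(1)$ of them. Unbiasedness of the classical estimate has cancelled the cost to first order in $q$. Section 6 shows that this cancellation survives for noncommuting observables.

### 2.2 The role of the measurement information channel

The measurement information channel $\mathcal H$ of a uniformly random Pauli measurement has eigenvalue $3^{-w}$ on each observable of weight $w$ [ADLY25a]. The usual estimator of that observable has variance $3^w/n$. Summing over observables gives $\operatorname{Tr}\mathcal H^{-1}=10^N$.

Our method lowers the variance to $O(v/n)$, for any $v\ge1$, at a price of about $3^w/v$ queries. For a total variance of $O(4^N/n)$, the cheapest choice has $v$ roughly proportional to $3^{w/2}$. Its price is
$$(\operatorname{Tr}\mathcal H^{-1/2})^2/4^N=\gamma^N .$$

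### 2.3 Lower bounds via complex perturbations

Queries entangle the copies, so the copy-by-copy information argument of [ADLY25a] no longer applies. We instead evaluate the output probabilities at $(I+z\Delta)/d$ for complex $z$.

Measurements let their logarithm grow quadratically in $\operatorname{Im}z$, and queries add a term proportional to $Q$. For real $z$ the probabilities sum to one. The maximum principle then gives a bound near the origin that involves the geometric mean of the two contributions. This is the source of the product $nQ$. We finish by counting low-degree polynomials, in the spirit of [BBC+01].

## 3 Preliminaries

We write $\|\cdot\|$, $\|\cdot\|_{\rm HS}$ and $\|\cdot\|_1$ for the operator, Hilbert–Schmidt and trace norms. Two states are *within error* $\delta$ if half their trace-norm distance is at most $\delta$. The letters $C,c$ denote positive absolute constants that may change from line to line. A *product vector* is a tensor product of $N$ single-qubit unit vectors.

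### 3.1 Problem setup

The memory has $n$ cells of $N$ qubits and starts in $\rho^{\otimes n}$. The learner has a finite workspace of any size. It may perform the following operations adaptively and in any order.

1. Apply any quantum instrument to the workspace.
2. Apply a single-qubit POVM to a classically chosen memory qubit, which is then reset to $|0\rangle$.
3. Make a *query* $\sum_{i=0}^n|i\rangle\langle i|\otimes\mathrm{SWAP}_i$. Here $\mathrm{SWAP}_i$ exchanges cell $i$ with an $N$-qubit workspace buffer, and $\mathrm{SWAP}_0=I$.

Outcome sets are finite, and we count queries in the worst case. Our algorithms measure the memory only in Pauli bases.

### 3.2 Pauli measurements

Let $\mathcal P=\{I,X,Y,Z\}^{\otimes N}\setminus\{I\}$, and let $w(P)$ be the number of non-identity factors of $P$. The sequence $\ell_w$ is unimodal, with a maximum at $w_0=\lceil3N/4\rceil$. Hence $\ell_{w_0}\ge4^N/(N+1)$, and $\ell_w\ge3^N$ for $w\ge w_0$.

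A *setting* is a string $b\in\{X,Y,Z\}^N$. Write $P\preceq b$ if every non-identity factor of $P$ agrees with $b$. For a uniform setting this has probability $3^{-w(P)}$.

For a Hermitian $G=\sum_Pg_PP$, where the sum includes $I$, put
$$\hat G_b=\sum_{P\preceq b}3^{w(P)}g_PP .$$
This is the classical-shadow estimator of $G$ [HKP20]. It is diagonal in the basis $b$, and
$$\mathbb E_b\hat G_b=G,\qquad \mathbb E_b\|\hat G_b\|^2\le d\sum_P3^{w(P)}g_P^2\le6^N\|G\|^2. \tag{1}$$

The *ordinary estimator* averages the outcomes of $\hat P_b$ over $n$ copies with independent uniform settings. It estimates each $\operatorname{Tr}\rho P$ with mean squared error at most $3^{w(P)}/n$. We also use
$$\Big\|\sum_Pc_PP/d\Big\|_1^2\le d\,\Big\|\sum_Pc_PP/d\Big\|_{\rm HS}^2=\sum_P|c_P|^2 .$$

### 3.3 Known results

**Fact 3.1** [HHJ+17, OW16]. Entangled measurements achieve tomography with $O(d^2/\varepsilon^2)$ copies, for any constant failure probability. For $\varepsilon\le c$, they require $\Omega(d^2/\varepsilon^2)$ copies.

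**Fact 3.2.** Let $X=\sum_ig_iA_i$, with independent standard Gaussians $g_i$ and Hermitian $d\times d$ matrices $A_i$. Let $\sigma^2=\|\sum_iA_i^2\|$, and let $v^2$ be the operator norm of the covariance matrix of the entries of $X$. Then:

(a) $\mathbb E\|X\|\le\sigma\sqrt{2\ln(2d)}$ [Tro12].

(b) $\mathbb E\|X\|\le2\sigma+C\sqrt{\sigma v}\,(\log d)^{3/4}$ [BBvH23].

## 4 Tomography lower bound with queries

**Theorem 4.1.** Let $\Delta_1,\dots,\Delta_M$ lie in an $\ell$-dimensional real space of traceless Hermitian matrices. Let $0<\eta\le1/2$ and $0<a\le1/4$. Suppose that for every $j$ and every product vector $\phi$,
$$\|\Delta_j\|\le1/2,\qquad|\langle\phi|\Delta_j|\phi\rangle|\le\eta .$$
Suppose a learner with $n$ copies and $Q$ queries identifies each $j$ from $(I+a\Delta_j)/d$ with probability at least $0.99$. Put $A=4n\eta^2$ and $L=2Q\ln(1/\eta)$. Then $M\le\binom{k+\ell}{\ell}$ for an integer
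$$k\le C\big(1+a^2A+a\sqrt{AL}+aL\big).$$

### 4.1 The measurement performed by a learner

For unit vectors $\phi_1,\dots,\phi_n\in\mathbb C^d$, let $\mathcal B_Q(\phi)$ be the span of the vectors $\xi_S\otimes\bigotimes_{i\notin S}\phi_i$. Here $|S|\le Q$, and $\xi_S$ is any vector on the cells in $S$.

**Lemma 4.2.** The POVM of a $Q$-query learner has a rank-one refinement $\{|K_\tau\rangle\langle K_\tau|\}$ in which each $K_\tau$ belongs to $\mathcal B_Q(\phi)$ for some product vectors $\phi_1,\dots,\phi_n$ depending on $\tau$.

*Proof.* Refine every workspace instrument into single Kraus operators, and every single-qubit POVM into rank-one elements. At the end, measure all memory qubits and the workspace in the standard basis. A full record $\tau$ then determines a linear functional $\langle K_\tau|$ on the initial memory.

For each memory qubit, take the unit vector associated with its first measurement in $\tau$. Let $\phi_i$ be the product of these vectors over cell $i$.

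Expand each query as a sum over addresses. In each resulting term, the set $S$ of swapped cells has size at most $Q$. A cell $i\notin S$ meets only measurements, so it contributes a multiple of $\langle\phi_i|$. ∎

### 4.2 Growth at complex perturbations

Let $\{M_j\}$ be the learner's POVM. Define the polynomial map
$$p(\Delta)=\big(\operatorname{Tr}[M_j\,((I+\Delta)/d)^{\otimes n}]\big)_{j=1}^M .$$

**Lemma 4.3.** Let $\Delta$ be one of the $\Delta_j$, and let $z=x+iy$ with $|z|\le1$. Then
$$\|p(z\Delta)\|_1\le\exp(L+Ay^2).$$

*Proof.* Write $\rho_z=(I+z\Delta)/d$. Then
$$\rho_z=\rho_x^{1/2}(I+iyG)\rho_x^{1/2},\qquad G=\Delta(I+x\Delta)^{-1},$$
where $G$ is Hermitian and $\|G\|\le1$.

Fix $K=K_\tau\in\mathcal B_Q(\phi)$. Let $K'=(\rho_x^{1/2})^{\otimes n}K$, and let $\phi_i'$ be the normalization of $\rho_x^{1/2}\phi_i$. Then $K'\in\mathcal B_Q(\phi')$, and
$$|\langle\phi_i'|G|\phi_i'\rangle|=\frac{|\langle\phi_i|\Delta|\phi_i\rangle|}{1+x\langle\phi_i|\Delta|\phi_i\rangle}\le2\eta .$$

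Let $D_i$ act as $1$ on $\phi_i'$ and as $\eta$ on its orthogonal complement. Since $K'\in\mathcal B_Q(\phi')$,
$$\Big\|\Big(\bigotimes_iD_i^{-1}\Big)K'\Big\|\le\eta^{-Q}\|K'\| .$$
Bounding the four blocks of $D_i(I+iyG)D_i$ separately gives
$$\|D_i(I+iyG)D_i\|\le\left\|\begin{pmatrix}1+2\eta^2y^2&\eta|y|\\ \eta|y|&1/2\end{pmatrix}\right\|\le1+4\eta^2y^2 .$$
Therefore
$$|\langle K|\rho_z^{\otimes n}|K\rangle|\le\eta^{-2Q}e^{4n\eta^2y^2}\,\langle K|\rho_x^{\otimes n}|K\rangle .$$
Sum over $\tau$ and use that $\rho_x$ is a state. ∎

### 4.3 From growth to dimension

*Proof of Theorem 4.1.* Fix $j$ and $R\in[4a,1]$. The function $u(z)=\ln\|p(z\Delta_j)\|_1$ is subharmonic. It vanishes on $[-R,R]$, and by Lemma 4.3 it is at most $L+AR^2$ on $|z|=R$.

On each half-disc, the function $\frac2\pi\big|\arg\frac{R+z}{R-z}\big|$ is harmonic. It equals $0$ on the diameter and $1$ on the arc, and it is at most $2|z|/R$ when $|z|\le R/2$. The maximum principle gives
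$$u(z)\le4a(L/R+AR)\qquad\text{for }|z|\le2a .$$
Let $R$ be the point of $[4a,1]$ closest to $\sqrt{L/A}$. Then, for $|z|\le2a$,
$$u(z)\le B:=32a^2A+8a\sqrt{AL}+8aL .$$

Write $p=\sum_tp_t$ with $p_t$ homogeneous of degree $t$. Cauchy's estimate on $|z|=2a$ gives $\|p_t(a\Delta_j)\|_1\le e^B2^{-t}$. Put $k=\lceil B\log_2e\rceil+2$ and $\tilde p=\sum_{t\le k}p_t$. With $e_j$ the $j$th standard basis vector,
$$\|\tilde p(a\Delta_j)-e_j\|_1\le\tfrac14+0.02<1\qquad\text{for every }j .$$

The $M\times M$ matrix with rows $\tilde p(a\Delta_j)$ is therefore invertible. Each of its columns lists the values of a polynomial of degree at most $k$ in $\ell$ variables. These polynomials form a space of dimension $\binom{k+\ell}{\ell}$. ∎

## 5 Lower bound for single-qubit measurements

We use the high-weight perturbations of [ADLY25a, ADLY25b], together with their duality argument for trace-norm separation.

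**Lemma 5.1.** Let $N$ be large, $w\ge w_0$ and $\ell=\ell_w$. The span of the weight-$w$ observables contains $M\ge2^{\ell/10}$ matrices $\Delta_j$ such that
$$\|\Delta_j\|\le\tfrac12,\qquad|\langle\phi|\Delta_j|\phi\rangle|\le CN3^{-w/2},\qquad\|\Delta_j-\Delta_{j'}\|_1\ge c_0d$$
for all product vectors $\phi$ and all $j\ne j'$. Here $c_0>0$ is an absolute constant.

*Proof.* For uniform $z\in\{\pm1\}^\ell$, let $W_z=\sum_{w(P)=w}z_PP$. By Jensen's inequality, $\mathbb E\|W_z\|$ is at most $\sqrt{\pi/2}$ times its value for Gaussian coefficients. Apply Fact 3.2(b) with $\sigma^2=\ell\ge3^N$ and $v^2=2^N$, and then Markov's inequality. For a constant $\Lambda$, we get $\|W_z\|\le\Lambda\sqrt\ell$ with probability at least $3/4$.

Each qubit of a product vector has a unit Bloch vector, so
$$\sum_{w(P)=w}\langle\phi|P|\phi\rangle^2=\binom Nw .$$
The product vectors have a $1/(2\ell)$-net of size $e^{O(N^2)}$. Passing to the net changes $\langle\phi|W_z|\phi\rangle$ by at most $1$. By Hoeffding's inequality and a union bound,
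$$\sup_\phi|\langle\phi|W_z|\phi\rangle|\le CN\binom Nw^{1/2}$$
with probability at least $3/4$.

At least half of all $z$ satisfy both bounds. A Hamming ball of radius $\ell/4$ has at most $2^{0.82\ell}$ points. We can therefore greedily choose $2^{\ell/10}$ good sign vectors at pairwise distance at least $\ell/4$. For two of them,
$$\|W_z-W_{z'}\|_1\ge\frac{\operatorname{Tr}[(W_z-W_{z'})W_z]}{\|W_z\|}\ge\frac{d\sqrt\ell}{2\Lambda}.$$
Take the matrices $W_z/(2\Lambda\sqrt\ell)$. ∎

Set $a=3\varepsilon/c_0$, which is at most $1/4$ for small $\varepsilon$. The states $(I+a\Delta_j)/d$ are at least $3\varepsilon$ apart, so tomography identifies $j$. The inequality $\binom{k+\ell}{\ell}\ge2^{\ell/10}$ forces $k\ge c\ell$.

Apply Theorem 4.1 with $\eta=CN3^{-w/2}$. For large $N$ and $w\ge w_0$, every learner with $n$ copies and $Q'$ queries satisfies
$$c\,\ell_w\le\frac{N^2n\varepsilon^2}{3^w}+\sqrt{\frac{N^2n\varepsilon^2}{3^w}\cdot NQ'}+\varepsilon NQ' . \tag{2}$$

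*Proof of Theorem 1.2(b).* Fact 3.1 accounts for the term $4^N$. It also covers bounded $N$, because $\Gamma\le2\cdot10^N$.

Otherwise let $w$ attain the maximum in $\Gamma$. We may assume $w\ge w_0$, since replacing a smaller $w$ by $w_0$ decreases neither $3^w$ nor $\ell_w$. We have $\ell_w\ge\varepsilon Q$. If $Q'\le cQ/N$ with $c$ small enough, the last term of (2) is at most half the left side. Hence
$$\frac{N^2n\varepsilon^2}{3^w}\ge c\min\Big\{\ell_w,\frac{\ell_w^2}Q\Big\}\ge\frac{c\,\ell_w^2}{\ell_w+Q}. \qquad∎$$

*Proof of Theorem 1.1(b).* Let $w$ maximize $\ell_w3^{w/2}$. These numbers sum to $\kappa^N$ over $0\le w\le N$, so $3^w\ell_w^2\ge\kappa^{2N}/(N+1)^2$. Also $w=(3\sqrt3/\kappa)N+O(1)$. For large $N$, this gives $w\ge w_0$ and $\ell_w\ge3.9^N$.

Since $n\varepsilon^2\le K4^N$, the first term on the right of (2) is $o(\ell_w)$. So one of the other two terms is $\Omega(\ell_w)$. If it is the second, then $Q'=\Omega(\gamma^N/(KN^5))$. If it is the third, then $Q'=\Omega(9.75^N/N)$, because $\varepsilon\le0.4^N$. ∎

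## 6 Upper bound for Pauli measurements

### 6.1 Simulating a weak collective unitary

An isometry can move a vector by about $\sqrt\beta$ while changing its overlap with the original by only $\beta$. The next lemma shows that the query cost is governed by the smaller quantity.

**Lemma 6.1.** Let $V_j:\mathbb C^d\to\mathbb C^d\otimes\mathcal G$ be isometries, and let $\omega\in\mathcal G$ be a unit vector. Suppose that $K_j=(I\otimes\langle\omega|)V_j$ satisfies $\|K_j-I\|\le\beta$ for every $j$, where $0<\beta\le1/4$. Then
$$\sum_j|j\rangle\langle j|\otimes V_j^{\otimes n}$$
can be implemented to operator-norm error $\delta$ with $O(n\beta+\log(2/\delta))$ queries, up to appending a fixed state. The control and the registers $\mathcal G$ lie in the workspace.

*Proof.* We give an exact circuit with two passes for one cell, and then count queries.

*First pass.* The matrix
$$A_j=\frac{(1-\beta)(K_j-I)+\beta I}{2\beta}$$
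has norm at most $1$. So there is a unitary $W_j$ on the cell and one extra qubit with $\langle0|W_j|0\rangle=A_j$.

Rotate a flag qubit from $|0\rangle$ to $\sqrt{1-2\beta}\,|0\rangle+\sqrt{2\beta}\,|1\rangle$. Apply $W_j$ if the flag is $1$, undo the rotation, and append $\omega$. Let $e=|00\rangle\otimes\omega$ be the initial state of the flag, the extra qubit and $\mathcal G$. Since $(1-2\beta)I+2\beta A_j=(1-\beta)K_j$, the result is an isometry
$$\psi\mapsto(1-\beta)K_j\psi\otimes e+B_j\psi,\qquad B_j\psi\in\mathbb C^d\otimes e^\perp .$$

*Second pass.* Fix a two-qubit unit vector $\chi$ with $\langle00|\chi\rangle=1-\beta$. The target isometry $\psi\mapsto V_j\psi\otimes\chi$ has the same component along $e$. Let $B_j'$ be its remaining component. Then
$$B_j^\dagger B_j=B_j'^\dagger B_j'=I-(1-\beta)^2K_j^\dagger K_j\preceq4\beta I .$$
Hence $B_j'=W_j'B_j$ for a unitary $W_j'$ on $\mathbb C^d\otimes e^\perp$. Apply $W_j'$ on that subspace and the identity on $\mathbb C^d\otimes e$. This gives the target exactly.

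*Counting queries.* Call a cell *active* in the first pass if its flag is $1$, and in the second pass if its ancillas lie in $e^\perp$. In each pass, activity is a workspace projector that commutes with the gate. Inactive cells are left alone.

If at most $T$ cells are active, the learner coherently computes their list. It swaps each one in, applies the gate, swaps it back, and uncomputes the list. This takes $2T$ queries. If more than $T$ cells are active, it does nothing.

In the exact circuit, activity of each cell corresponds to an effect of norm at most $4\beta$ on that cell's input. For any input, the number $Z$ of active cells therefore satisfies $\mathbb E\,2^Z\le(1+4\beta)^n$. Each truncation changes the state by at most $2(e^{4\beta n}2^{-T})^{1/2}$ in norm. Take $T=O(n\beta+\log(2/\delta))$. ∎

**Lemma 6.2.** Suppose the workspace contains a control register with value $j$. Let $H_j=G_j+G_j'$, with both terms Hermitian. Define
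$$\bar c=\mathbb E_j\big[\mathbb E_b\|\hat G_{j,b}\|^2+\|G_j'\|\big],$$
where $j$ is distributed as if the control were measured.

Consider the workspace state obtained by applying $(e^{iH_j})^{\otimes n}$, controlled on $j$, and discarding the memory. It can be prepared within error $\delta$ using $O(n\bar c/\delta^2+\log(2/\delta))$ queries, followed by one Pauli measurement on each cell.

*Proof.* Let $\omega$ be the uniform superposition of settings, and put
$$V_j=3^{-N/2}\sum_be^{-i\hat G_{j,b}}e^{iH_j}\otimes|b\rangle .$$
We suppress $j$. Since $\mathbb E_b\hat G_b=G$, the linear terms cancel in the second line below:
$$\begin{aligned}\|K-I\|&=\|\mathbb E_be^{-i\hat G_b}-e^{-iH}\|\\&\le\tfrac12\mathbb E_b\|\hat G_b\|^2+\tfrac12\|G\|^2+\|e^{-iG}-e^{-iH}\|\\&\le\mathbb E_b\|\hat G_b\|^2+\|G'\| .\end{aligned}$$

Put $\beta=16\bar c/\delta^2$. The last line exceeds $\beta$ with probability at most $\delta^2/16$. For those $j$, replace $G_j$ and $G_j'$ by zero. This changes the ideal state by at most $\delta/2$ in norm. Now implement the controlled $V_j^{\otimes n}$ by Lemma 6.1, with error $\delta/2$. If $\beta>1/4$, implement it directly with $2n$ queries.

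Measure each setting $b_i$, and measure cell $i$ in that basis. Let $\phi_i$ be the observed basis vector. Multiply $|j\rangle$ by
$$\exp\Big(i\sum_i\langle\phi_i|\hat G_{j,b_i}|\phi_i\rangle\Big).$$
Since $\hat G_{j,b_i}$ is diagonal in the measured basis, the overall Kraus operator of the exact circuit is
$$\sum_j|j\rangle\langle j|\otimes\bigotimes_i3^{-N/2}\langle\phi_i|e^{iH_j}.$$
This is the desired controlled unitary, followed by a measurement of the memory that does not depend on $j$. Forgetting the outcomes gives the claimed state. ∎

Below we use continuous control registers, purely for convenience. Replacing $(G_j,G_j')$ by a function with finitely many values changes the state and $\bar c$ by arbitrarily little. The workspace then stays in a finite-dimensional subspace, and the final readout can be rounded.

### 6.2 Algorithm and error analysis

We use a joint pointer measurement of Arthurs–Kelly type [AK65]. Choose $T\subseteq\mathcal P$ and numbers $v_P\ge1$ for $P\in T$. Put $s_P^2=1/(nv_P)$ and $s^2=\sum_{P\in T}s_P^2$.

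1. Prepare the wavefunction $f(q)\propto\exp(-\sum_Pq_P^2/(4s_P^2))$ on $\mathbb R^T$.
2. Apply $U=(e^{iH})^{\otimes n}$, where $H=\sum_{P\in T}q_PP$.
3. Measure the momenta $Y_P=-i\partial/\partial q_P$. Estimate $\operatorname{Tr}\rho P$ by $y_P/n$, where $y_P$ is the outcome.

**Lemma 6.3.** The error $E=\frac1d\sum_{P\in T}(y_P/n-\operatorname{Tr}\rho P)P$ satisfies
$$\mathbb E\|E\|_1\le C\Big(\sqrt{\textstyle\sum_{P\in T}v_P/n}+\xi\Big)$$
with $\xi=\sqrt d\,s$. If $T=\mathcal P$, the bound also holds with $\xi=s+\sqrt d\,s^2$.

*Proof.* Work in an eigenbasis of $\rho$, and let $\sigma_a$ be the eigenvalues of $\sigma=(\rho+I/d)/2$. Define a Hilbert-space norm by
$$\|X\|_*^2=\sum_{a,b}\frac{2|X_{ab}|^2}{\sigma_a+\sigma_b}.$$
Then $\|X\|_*^2\le2d\|X\|_{\rm HS}^2$. For Hermitian $X$ and $S=\operatorname{sgn}X$, Cauchy–Schwarz gives
$$\|X\|_1=\operatorname{Tr}SX\le\|X\|_*\sqrt{\operatorname{Tr}\sigma S^2}\le\|X\|_* .$$

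By Duhamel's formula,
$$U^\dagger Y_PU=Y_P+\sum_{i=1}^n\tilde P^{(i)},\qquad\tilde P=\int_0^1e^{-itH}Pe^{itH}\,dt ,$$
where $\tilde P^{(i)}$ acts on cell $i$. Note that $\operatorname{Tr}\rho\tilde P=\operatorname{Tr}P\rho_q$, where $\rho_q=\int_0^1e^{itH}\rho e^{-itH}dt$.

Let $\Psi$ be the product of $f$ and a purification of $\rho^{\otimes n}$. Because the $Y_P$ commute, $(\mathbb E\|E\|_*^2)^{1/2}$ is the norm of
$$\sum_{P\in T}\frac Pd\otimes\Big[\frac{Y_P}n+\frac1n\sum_i\big(\tilde P^{(i)}-\operatorname{Tr}\rho\tilde P\big)+\operatorname{Tr}P(\rho_q-\rho)\Big]\Psi ,$$
where the first factor carries $\|\cdot\|_*$. We bound the three terms separately.

The first has squared norm at most $2\sum_P1/(4n^2s_P^2)=\sum_Pv_P/(2n)$. The second has squared norm at most $2|T|/n$, because the copies are independent and $\|\tilde P\|\le1$.

For the third, use $\mathbb E_qH^2=s^2I$. Its squared norm is at most
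$$2d\,\mathbb E\|\rho_q-\rho\|_{\rm HS}^2\le8d\,\mathbb E\|H\rho\|_{\rm HS}^2\le8ds^2 .$$

If $T=\mathcal P$, its squared norm equals $\mathbb E\|\rho_q-\rho\|_*^2$. For $A=e^{itH}-I$ we have $A^\dagger A\preceq H^2$ and
$$e^{itH}\rho e^{-itH}-\rho=A\rho+\rho A^\dagger+A\rho A^\dagger .$$
From $\rho\preceq2\sigma$ we get $\|A\rho\|_*^2\le4\operatorname{Tr}\rho H^2$. Also $\|A\rho A^\dagger\|_*\le\sqrt{2d}\operatorname{Tr}\rho H^2$. Finally, $\operatorname{Tr}\rho H^2$ is a nonnegative Gaussian quadratic form with mean $s^2$, so its second moment is at most $3s^4$. ∎

We implement step 2 by Lemma 6.2 with $\delta=0.001$. Split $T=T_1\sqcup T_2$, and let $G$ and $G'$ be the corresponding parts of $H$.

Each of the $d$ diagonal entries of $\hat G_b$ is a centered Gaussian of variance $\sum_{P\in T_1,P\preceq b}9^{w(P)}s_P^2$. The expected maximum of their squares is $O(N)$ times this variance. Averaging over $b$, and applying Fact 3.2(a) to $G'$, bounds the number of queries by
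$$O\bigg(1+N\sum_{P\in T_1}\frac{3^{w(P)}}{v_P}+\sqrt{Nn\sum_{P\in T_2}\frac1{v_P}}\bigg). \tag{3}$$

*Proof of Theorem 1.1(a).* Let $n=\lceil C4^N/\varepsilon^2\rceil$. If $\varepsilon>d^{-1/2}$, query all $n=O(8^N)$ copies and use Fact 3.1.

Otherwise take $T=T_1=\mathcal P$ and
$$v_P=1+3^{w(P)/2}(4/\kappa)^N .$$
Since $\sum_P3^{w(P)/2}\le\kappa^N$, we have $\sum_Pv_P\le2\cdot4^N$ and $\sum_P3^{w(P)}/v_P\le\gamma^N$. Moreover $s^2\le4^N/n\le1/d$, so $\sqrt d\,s^2\le s$.

For large $C$, Lemma 6.3 gives $\mathbb E\|E\|_1\le\varepsilon/1000$. Markov's inequality and (3) finish the proof. ∎

*Proof of Theorem 1.2(a).* Suppose first that $\varepsilon Q\ge4^N/(N+1)$. Apply Theorem 1.3(a), proved in Section 7, with $p=1/2$ and $\delta=0.001$. Learn $(\rho+I/d)/2$ to accuracy $\varepsilon/2$ by Fact 3.1. This takes $O(4^N/\varepsilon^2)$ copies and $O(4^N/\varepsilon)=O(NQ)$ queries.

Now suppose $\varepsilon Q<4^N/(N+1)\le\ell_{w_0}$. Write $\Gamma=\Gamma(Q,\varepsilon)$, and take two batches of $n=\lceil CN\Gamma/\varepsilon^2\rceil$ copies. Treat the observables of weight $w$ as follows.

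- If $\ell_w>Q$, use the ordinary estimator on the second batch. Here $3^w\ell_w\le2\Gamma$, so these weights contribute mean squared trace-norm error at most $2N\Gamma/n$.
- If $\varepsilon Q\le\ell_w\le Q$, put them in $T_1$ with $v_P=\Gamma/\ell_w$. Here $3^w\ell_w^2/\Gamma\le2Q$, so these weights contribute $O(N^2Q)$ to (3).
- If $\ell_w<\varepsilon Q$, put them in $T_2$ with $v_P=\Gamma/\ell_w$. These weights contribute $O(N\varepsilon Q\sqrt{n/\Gamma})=O(N^{3/2}Q)$ to (3).

We have $\sum_{P\in T}v_P\le N\Gamma$ and $s^2\le d^4/(n\Gamma)$. It remains to show $\xi^2=O(\Gamma/n)$ in Lemma 6.3. If $\Gamma\ge d^{5/2}$, or if $N$ is bounded, this holds with $\xi=\sqrt d\,s$.

Otherwise, the term $w_0$ in the definition of $\Gamma$ gives
$$1+\frac Q{\ell_{w_0}}\ge\frac{3^{w_0}\ell_{w_0}}{d^{5/2}}\ge\frac{1.6^N}{N+1}.$$
For large $N$ this implies $Q\ge1.5^N\ell_{w_0}$. Hence $T=\mathcal P$ and $s\le\varepsilon\le1.5^{-N}\le d^{-1/2}$. The second choice of $\xi$ then satisfies $\xi^2\le4s^2\le4\Gamma/n$.

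For large $C$, the total expected error is at most $\varepsilon/1000$, and Markov's inequality applies. ∎

## 7 Upper bound for recovering the copies

We now use a pointer whose position is a unitary. The construction is a change of quantum reference frame [BRS07], with the frame read by Hayashi's measurement [Hay98]. The use of isotropic estimation error to control an operator norm also appears in [HKOT23].

### 7.1 An exact transfer by weak unitaries

Let $\mathcal S$ be the channel that permutes $n$ copies uniformly at random.

**Lemma 7.1.** Let $0\le m\le n$. There are a workspace state with control $U\in\mathrm U(d)$, Hermitian matrices $H_U$, and a decoding channel on the workspace with the following properties.

(a) $\mathbb E\|H_U\|^2\le Cd^2/(m+1)$.

(b) For every $\rho$, applying $(e^{iH_U})^{\otimes(n-m)}$ to $\rho^{\otimes(n-m)}$ and then decoding yields
$$\mathcal S\big(\rho^{\otimes(n-m)}\otimes(I/d)^{\otimes m}\big).$$

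*Proof.* Identify vectors of $\mathbb C^d\otimes\mathbb C^d$ with $d\times d$ matrices, so that unitaries on the first factor act by left multiplication. Let $\psi=I/\sqrt d$. Let $\mathcal K$ be the symmetric subspace of $m$ such pairs, and let $D_m$ be its dimension.

*The workspace state.* A uniform unit vector $X$ has polar decomposition $X=UR$, where $U$ is Haar distributed and independent of $R\succeq0$. Put
$$M=D_m\,\mathbb E\,(|R\rangle\langle R|)^{\otimes m}.$$
Since $D_m\mathbb E(|X\rangle\langle X|)^{\otimes m}=I_{\mathcal K}$, we have $\int U^{\otimes m}MU^{\dagger\otimes m}dU=I_{\mathcal K}$. Thus
$$F(U)=M^{1/2}U^{\dagger\otimes m}\psi^{\otimes m}$$
is a unit vector in $L^2(\mathrm U(d))\otimes\mathcal K$.

Choose $\alpha=\alpha(U)$ to minimize $\|U-e^{i\alpha}I\|$. Write $U^\dagger=e^{-i\alpha}e^{iH_U}$ with $\|H_U\|\le\frac\pi2\|U-e^{i\alpha}I\|$. The learner prepares $e^{-i(n-m)\alpha}F$. The operation in (b) then amounts to starting from $F$ and applying $U^\dagger$ to each cell.

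*Proof of (a).* The control is distributed as the polar factor of $X$, when $X$ has density $D_m|\langle\psi|X\rangle|^{2m}$. Under this law,
$$X=e^{i\theta}\big(\sqrt{1-\zeta}\,\psi+\sqrt\zeta\,Z\big),$$
where $Z$ is a uniform traceless unit vector independent of $\zeta$, and
$$\mathbb E\zeta=1-\frac{D_m}{D_{m+1}}=\frac{d^2-1}{m+d^2}.$$

The matrix $Z$ is a normalized traceless Gaussian matrix, whose direction and length are independent. The usual bound on the norm of a Gaussian matrix gives $\mathbb E\|Z\|^2\le C/d$.

The polar factor is a closest unitary to $\sqrt dX$ in operator norm. Hence
$$\|U-e^{i\theta}I\|\le2\|\sqrt dX-e^{i\theta}I\|\le2\sqrt\zeta\,(1+\sqrt d\|Z\|).$$
Squaring and taking expectations proves (a).

*Proof of (b).* Regard the $n-m$ cells and the first halves of the $m$ pairs as $n$ systems. On $(\mathbb C^d)^{\otimes(n-m)}\otimes\mathcal K$, define the isometry
$$(W\xi)(U)=M^{1/2}U^{\dagger\otimes n}\xi .$$
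The protocol applies $W$ to the memory together with $\psi^{\otimes m}$.

Afterwards, the control lies in the finite-dimensional space $\mathcal F$ of functions $f_A(U)=\operatorname{Tr}(U^{\dagger\otimes n}A)$. The translations $(L_gf)(U)=f(g^{-1}U)$ form a unitary representation on $\mathcal F$, and
$$L_gf_A=f_{g^{\otimes n}A},\qquad Wg^{\otimes n}=L_gW .$$

By Schur–Weyl duality, every permutation-invariant operator $O$ on the $n$ systems is a finite sum $\sum_gc_gg^{\otimes n}$ over unitaries $g$. Define $\pi(O)=\sum_gc_gL_g$. Since $\pi(O)f_A=f_{OA}$, this does not depend on the expansion. So $\pi$ is a unital $*$-homomorphism, and $W^\dagger\pi(O)W=O$ on the domain of $W$.

The map $\pi\circ\mathcal S$ is unital and completely positive. Its adjoint is therefore a channel from $\mathcal F$ to $n$ systems, and we take it as the decoder. For every observable $A$,
$$W^\dagger\pi(\mathcal S(A))W=\mathcal S(A).$$
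The decoded state is thus $\mathcal S$ applied to the initial state of the $n$ systems, which is $\rho^{\otimes(n-m)}\otimes(I/d)^{\otimes m}$. ∎

### 7.2 Counting queries and Bell pairs

*Proof of Theorem 1.3(a).* If $pn<8/\delta$, query every copy and add the noise in the workspace. This is within the stated bound.

Otherwise draw $m\sim\mathrm{Bin}(n,p)$. The output of Lemma 7.1, averaged over $m$, is exactly $((1-p)\rho+pI/d)^{\otimes n}$. By Chebyshev's inequality, $m\ge pn/2$ except with probability $\delta/2$. In that case $\mathbb E\|H_U\|^2=O(4^N/(pn))$, and we use Lemma 6.2 with error $\delta/2$.

Taking $G=H_U$ gives $n\bar c=O(24^N/p)$ by (1). Taking $G'=H_U$ gives $n\bar c=O(2^N\sqrt{n/p})$. ∎

*Proof of Theorem 1.3(b).* Put $p=\mu\delta^2/(36\cdot10^N)$. If $pn<24/\delta$, query every copy.

Otherwise apply the ordinary estimator to $k=\lceil pn/8\rceil\le pn/4$ copies. Project the result, in Hilbert–Schmidt norm, onto the convex set of states that are at least $\mu I/d$. The resulting state $\sigma$ satisfies $\mathbb E\|\sigma-\rho\|_{\rm HS}^2\le5^N/k$.

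Write $\sigma=\frac\mu2\frac Id+(1-\frac\mu2)\sigma'$, where $\sigma'$ is a state. Put $r=p(1-\mu/2)$ and $p'=p\mu/(2-2r)$. Then
$$\tau:=(1-p)\rho+p\sigma=(1-r)\rho'+r\sigma',\qquad\rho'=(1-p')\rho+p'I/d .$$

By part (a), convert the remaining copies into $\rho'^{\otimes(n-k)}$ within error $\delta/3$. This takes $O(240^N\mu^{-2}\delta^{-4})$ queries.

Fill each of $n$ output slots independently. With probability $r$ use $\sigma'$, and otherwise use a fresh copy of $\rho'$. Since $r\ge p/2$, Chebyshev's inequality shows that the supply runs out with probability at most $8/(pn)\le\delta/3$. Up to these errors, the output is $\tau^{\otimes n}$.

Finally, use Pinsker's inequality and $D(\tau\|\rho)\le\operatorname{Tr}[(\tau-\rho)^2\rho^{-1}]$:
$$\mathbb E\|\tau^{\otimes n}-\rho^{\otimes n}\|_1^2\le2np^2\cdot\frac d\mu\cdot\frac{5^N}k\le\frac{16p\,10^N}\mu=\Big(\frac{2\delta}3\Big)^2 .$$
The three errors sum to at most $\delta$. ∎

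*Proof of Corollary 1.4.* We use the simulation of queries by communication from [BCW98]. Party 1 holds the workspace.

To make a query, party 1 teleports the address and one buffer qubit to each other party in turn. That party performs the controlled swap in its own memory and teleports both registers back. One query therefore costs $O(N\log(n+1))$ Bell pairs. Pauli measurements need only classical communication. Apply Theorems 1.1(a) and 1.3(b). ∎

**Remark.** The algorithms keep the copies in quantum memory until the queries are finished, and we do not bound their local gate complexity. The lower bounds concern the query model of Section 3.1. We do not claim that the Bell-pair counts in Corollary 1.4 are optimal among all LOCC protocols.
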